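# Pairwise Calibration of Bradley–Terry Populations with Log-Squared Many Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of reward functions is pairwise calibrated when its weighted vote on each pair of responses reproduces the vote of the annotators. Sampling annotators gives mean squared error $\varepsilon$ with $O(1/\varepsilon)$ rewards. We ask how many are needed when the annotators follow the Bradley–Terry model, as alignment pipelines usually assume. We prove that $\log^2(1/\varepsilon)$ rewards suffice, up to $\log\log$ factors. The guarantee holds on every pair of responses, and it does not depend on the number of contexts, the number of responses, or the range of the rewards. It extends to $g$ groups whose members also have bounded individual tastes, with $\widetilde O(g\log^2(1/\varepsilon))$ rewards. For these populations we prove a matching lower bound of $\Omega(g\log^2(1/\varepsilon))$. The construction carries out fast integer multiplication inside the ties of a few coarse rankings.

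## 1 Introduction

Reinforcement learning from human feedback usually explains annotator disagreement by the Bradley–Terry (BT) model [2]. There is one latent reward, and the share of annotators who prefer a response is a sigmoid of its reward advantage. Pluralistic alignment seeks to preserve this disagreement in the trained system. To that end, Halpern, Micha, Procaccia and Shapira [7] propose *pairwise calibrated ensembles*. Each member is a deterministic reward that casts a vote, and the weighted votes must match those of the population.

Every member induces its own policy, so the size of the ensemble determines its cost. Halpern et al. show that $O(1/\varepsilon)$ sampled annotators achieve mean squared error $\varepsilon$ for any population. Sampling is no faster on a BT population: with $k$ samples, its expected error is $\mathbb E[p^\star(1-p^\star)]/k$, where $p^\star$ is the true vote share. Yet such a population is described exactly by one reward and a sigmoid. This raises a basic question about the two frameworks: *how many deterministic rewards does it take to replace the sigmoid?*

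**Our results.** Section 2 defines populations made of $g$ BT groups, whose members may also have independent, bounded tastes. Theorem 1 calibrates any such population with
$$O\big(g\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^3\big)$$
rewards, on all pairs at once. Theorem 2 gives a polylogarithmic bound for arbitrary mixtures of bounded linear BT models in fixed dimension. Theorem 3 shows that Theorem 1 is optimal up to its $\log\log$ factors once individual tastes are allowed.

For the plain BT model, without individual tastes, Theorem 4 proves near-optimality among ensembles that grade on a bounded scale. For unrestricted ensembles in that special case, we prove only a lower bound of $\Omega(\log(1/\varepsilon))$. Finally, Proposition 1 shows that any polylogarithmic ensemble needs unequal weights and rapidly oscillating members.

**Related work.** The closest result is Theorem 2 of [7], described above. Three other lines of work are relevant.

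*Sparse distributions over rankings.* Chierichetti, Kumar and Tomkins [3] approximate all pairwise probabilities on $m$ items within $\eta$ using $O(\eta^{-2}\log m)$ rankings. Farias, Jagabathula and Shah [5] approximate position marginals, including those of logit models, with $O(m/\eta^2)$ rankings. The rate $\eta^{-2}$ is optimal for general convex hulls in Euclidean norm [11]. We know of no earlier bound for BT probabilities that is both independent of $m$ and subpolynomial in $1/\eta$.

*Models of heterogeneous preferences.* Our groups assign a utility distribution to each response, in the spirit of distributional preference learning [16]. The populations of Theorem 2 are mixed logit models [9].

*Tools.* We use McGarvey's cancellation of opposite rankings [10], the Schönhage–Strassen–Nussbaumer multiplication algorithm [13, 15], and separated kernel expansions as in multipole methods [6]. We also split off a common component of several distributions, as in Markov chain theory [12]. Theorem 3 combines the Fourier bound for inner products [4] with the fact that comparisons have low communication cost under product distributions [8].

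## 2 Our Approach

**Notation.** The context space $\mathcal X$ and response space $\mathcal Y$ are countable, and a population is a probability distribution over annotators. We write $p^\star(x,y_1,y_2)$ for the probability that an annotator strictly prefers $y_1$ to $y_2$ in context $x$. A $k$-ensemble consists of tie-free rewards $r_1,\dots,r_k:\mathcal X\times\mathcal Y\to\mathbb R$ and a probability vector $\alpha$. It predicts
$$\hat p(x,y_1,y_2)=\sum_{j=1}^k\alpha_j\mathbf 1[r_j(x,y_1)>r_j(x,y_2)].$$
Logarithms are natural, and $\sigma(z)=1/(1+e^{-z})$.

**Definition 1 (Calibration).** Fix a context distribution $D_{\mathcal X}$ and a base policy $\pi_0$. Following [7], an ensemble is *$\varepsilon$-pairwise calibrated* if $\mathbb E[(\hat p-p^\star)^2]\le\varepsilon$, where $x\sim D_{\mathcal X}$ and $y_1,y_2\sim\pi_0(\cdot\mid x)$ independently. We call it *$\eta$-uniformly calibrated* if $|\hat p-p^\star|\le\eta$ on every triple.

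A $\sqrt\varepsilon$-uniformly calibrated ensemble is $\varepsilon$-pairwise calibrated under every policy, including policies later trained against its own members.

**Definition 2 (BT populations).** A *BT group of spread $B$* assigns to each $(x,y)$ a distribution $\nu_{x,y}$ supported on some interval of length at most $B$. A random member values $(x,y)$ at $U_{x,y}+\Gamma_{x,y}$. Here $U_{x,y}\sim\nu_{x,y}$, $\Gamma_{x,y}$ is standard Gumbel, and all these variables are independent. Thus, for $y_1\ne y_2$,
$$p^\star(x,y_1,y_2)=\mathbb E\,\sigma(U_{x,y_1}-U_{x,y_2}).$$
A *$(g,B)$-population* is a mixture of $g$ such groups.

The plain BT model is the case $g=1$, $B=0$. Positive spread lets some responses be more divisive than others. The intervals may lie anywhere on the real line.

**Available rewards.** We allow arbitrary reward functions. On finite spaces this agrees with the assumption in [7] that every annotator is induced by an available reward, since a BT group gives every ranking positive probability.

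**Scores.** A *score* is an integer-valued function $s$, and its *margin* is $M_s(z,z')=\operatorname{sgn}(s(z)-s(z'))$. Fix an injection $\iota:\mathcal Y\to(0,1)$. The tie-free rewards $s+\iota$ and $s-\iota$ have average margin $M_s$. Hence a mixture of $k$ scores gives a $2k$-ensemble satisfying $2\hat p-1=\sum_j\alpha_jM_{s_j}$ on distinct responses.

## 3 Theoretical Guarantees

We consider three questions. (i) *Can a designed ensemble improve on sampling?* (ii) *How far can the improvement go?* (iii) *What must the smallest ensembles look like?*

### 3.1 Ensembles of Polylogarithmic Size

**Theorem 1.** *For every $B\ge0$ there is a constant $C_B$ such that, for all $\varepsilon\in(0,1/100)$, every $(g,B)$-population has a $\sqrt\varepsilon$-uniformly calibrated ensemble of size at most*
$$C_B\,g\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^3.$$

The proof (Appendix A.2) works with $b\approx\log(1/\varepsilon)$ digits of precision. It first shows that a constant share of the weight can be reserved for scores with many ties. The remaining weight produces a coarse approximation. Between two bands of rewards, the error of this approximation is essentially a sum of $O(b)$ products $f(y_1)h(y_2)$. Fast multiplication expresses each product through $\widetilde O(b)$ products of indicators, and we implement these by breaking the reserved ties.

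For a single group, the weights and the maps from $\nu_{x,y}$ to scores depend only on $B$ and $\varepsilon$. In particular, one fixed list of post-processing maps turns every BT reward model into a calibrated ensemble.

The method also handles a continuum of viewpoints, provided they share a low-dimensional embedding (Appendix A.3).

**Theorem 2.** *Let $\varphi:\mathcal X\times\mathcal Y\to[-1,1]^d$, and let $\theta$ have any distribution on $\{\|\theta\|_1\le B\}$. Suppose that, for $y_1\neq y_2$,*
$$p^\star(x,y_1,y_2)=\mathbb E\,\sigma\big(\theta\cdot(\varphi(x,y_1)-\varphi(x,y_2))\big).$$
*Then for all $\varepsilon\in(0,1/100)$ there is a $\sqrt\varepsilon$-uniformly calibrated ensemble of size $O_{B,d}\big(\log^{d+1}(1/\varepsilon)(\log\log(1/\varepsilon))^2\big)$.*

### 3.2 The Square Is Necessary

A $k$-ensemble can make $2^k$ different predictions, so one might hope for $O(\log(1/\varepsilon))$ members per group. This is impossible, even for average error in a single context.

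**Theorem 3.** *For every $B>0$ there are $c_B,\varepsilon_B>0$ with the following property. For all $g\ge1$ and $0<\varepsilon\le\min\{\varepsilon_B,g^{-3}\}$, there is a $(g,B)$-population, with one context and uniform $\pi_0$, for which every $\varepsilon$-pairwise calibrated ensemble has size at least $c_B\,g\log^2(1/\varepsilon)$.*

The proof (Appendix A.4) hides an inner product of two $\Theta(gb^2)$-bit vectors in the low-order digits of $p^\star$. The votes of $k$ rewards can usually be determined with $O(k)$ bits of communication between the two responses, whereas the inner product needs $\Omega(gb^2)$ bits. The bound therefore holds even if the votes are combined nonlinearly.

For plain BT rewards in $[0,1]$, each score constructed in Theorem 1 takes only a constant number of values, like a rater using a fixed scale. Among such ensembles, the square is necessary even without individual tastes (Appendix A.5).

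**Theorem 4.** *There is $c>0$ with the following property. For every sufficiently small $\varepsilon$, there is a plain BT population, with one context, uniform $\pi_0$ and rewards in $[0,1]$, for which every $\varepsilon$-pairwise calibrated mixture of $k$ scores, each taking at most $L$ values, satisfies*
$$kL\ge c\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

### 3.3 The Shape of Small Ensembles

Our ensembles have very unequal weights, and their members depend on low-order digits of the latent reward. A counting argument (Appendix A.6) shows that behavior of this kind is unavoidable.

**Proposition 1.** *Consider a plain BT population with one context and uniform $\pi_0$ on responses $1,\dots,m$, where response $i$ has reward $i/m$ and $m\ge\max\{4,\varepsilon^{-1/2}\}$. Every $\varepsilon$-pairwise calibrated $k$-ensemble satisfies the following.*

1. *$k\ge\frac12\log_2(1/\varepsilon)-O(1)$.*
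2. *If the weights are equal, then $k=\Omega(\varepsilon^{-1/2})$.*
3. *If each member is monotone on each of at most $R$ intervals partitioning $\{1,\dots,m\}$, then $kR=\Omega(\varepsilon^{-1/2})$.*

## 4 Discussion

First, the size of a calibrated ensemble reflects both the number of viewpoints and the precision demanded. In the worst case over our populations, the two costs multiply: each group needs about $\log^2(1/\varepsilon)$ rewards.

Second, a small calibrated ensemble need not consist of recognizable viewpoints. In Proposition 1 the population has one latent reward, yet every polylogarithmic ensemble contains a member that changes direction $\varepsilon^{-1/2+o(1)}$ times as that reward increases. Coherent members must therefore be required separately, and monotonicity is an example of a requirement that raises the size exponentially.

Finally, our results concern representation, and their constants are large. They do not show that training finds these ensembles. For plain BT populations and unrestricted rewards, the optimal size remains open between $\Omega(\log(1/\varepsilon))$ and $\widetilde O(\log^2(1/\varepsilon))$.

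## References

[1] S. Bochner and W. T. Martin. *Several Complex Variables*. Princeton, 1948.

[2] R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.

[3] F. Chierichetti, R. Kumar and A. Tomkins. Light RUMs. *ICML*, 2021.

[4] B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.

[5] V. F. Farias, S. Jagabathula and D. Shah. Sparse choice models. arXiv:1011.4339.

[6] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.

[7] D. Halpern, E. Micha, A. D. Procaccia and I. Shapira. Pairwise calibrated rewards for pluralistic alignment. arXiv:2506.06298.

[8] I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

[9] D. McFadden and K. Train. Mixed MNL models for discrete response. *J. Appl. Econometrics*, 2000.

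[10] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

[11] V. Mirrokni, R. Paes Leme, A. Vladu and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. arXiv:1512.08602.

[12] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.

[13] H. J. Nussbaumer. Fast polynomial transform algorithms for digital convolution. *IEEE Trans. Acoust. Speech Signal Process.*, 1980.

[14] S. Schechter. On the inversion of certain matrices. *Math. Tables Aids Comput.*, 1959.

[15] A. Schönhage and V. Strassen. Schnelle Multiplikation großer Zahlen. *Computing*, 1971.

[16] A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.

## Appendix A: Deferred Proofs

### A.1 Two Lemmas

For functions $f,h$ on a set $\mathcal Z$, define their *wedge* by
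$$(f\wedge h)(z,z')=f(z)h(z')-f(z')h(z).$$
The *mass* of a linear combination is the sum of the absolute values of its coefficients.

**Lemma 1 (Breaking ties).** *For every score $s$ and all $A,A'\subseteq\mathcal Z$, there are scores $s^+,s^-$ such that*
$$\tfrac12(M_{s^+}+M_{s^-})(z,z')=M_s(z,z')+\mathbf 1[s(z)=s(z')]\,(\mathbf 1_A\wedge\mathbf 1_{A'})(z,z').$$

*Proof.* Let $t^\pm=\mathbf 1_A-\mathbf 1_{A'}$ on $A\cup A'$, and let $t^\pm=\pm2$ elsewhere. The scores $s^\pm=5s+t^\pm$ preserve the strict comparisons of $s$. Within a tie, both rank $A\setminus A'$ above $A\cap A'$ above $A'\setminus A$, which agrees with the wedge. If a tied pair has a point outside $A\cup A'$, the two margins cancel and the wedge is zero. ∎

It follows that any combination of wedges of $[0,1]$-valued functions, of mass at most one, is the expected margin of a random score. To see this, choose a term $f\wedge h$ with probability equal to its absolute coefficient, swapping $f$ and $h$ if the coefficient is negative. Threshold $f$ and $h$ at independent uniform points, and apply Lemma 1 to the constant score. With the leftover probability, use the constant score itself.

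**Lemma 2 (Multiplication).** *Let $f,h:\mathcal Z\to[-1,1]$ and $b\ge2$. Then $f(z)h(z')$ is uniformly within $e^{-b}$ of a combination of $O(b\log^2b)$ rectangles $\mathbf 1_A(z)\mathbf 1_{A'}(z')$ of mass $O(1)$. Both constants are absolute.*

*Proof.* We use the following form of fast multiplication [13, 15]. For $N\ge2$ a power of two, the coefficients of a product $uv$ in $\mathbb Z[X]/(X^N+1)$ are combinations, each of mass $O(\log N)$, of a common list of $O(N\log N)$ products $L_j(u)L'_j(v)$. The linear forms $L_j,L_j'$ have coefficients in $\{0,\pm1\}$.

We recall the recursion to verify these bounds. For $N=2$, use four products. Otherwise write $N=N_1N_2$ with $N_2\in\{N_1,2N_1\}$. Setting $Y=X^{N_1}$, regard $u,v$ as polynomials of degree less than $N_1$ over $\mathbb Z[Y]/(Y^{N_2}+1)$. Evaluate them at the $2N_1$ powers of the root of unity $Y^{N_2/N_1}$, multiply recursively, and invert the Fourier transform.

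Each evaluation sends each input coefficient, with a sign, to exactly one output coefficient. Hence the forms keep coefficients in $\{0,\pm1\}$. The inverse transform averages signed shifts, and substituting $X^{N_1}=Y$ adds two such averages. So each level of recursion at most doubles the mass, and it doubles the ratio of products to length. There are $\lceil\log_2\log_2N\rceil$ levels, which gives the stated bounds.

By taking positive and negative parts and increasing $b$ by a constant, we may assume $f,h\in[0,1]$. Let $q\in[b,2b)$ be a power of two. Truncate $f,h$ to $O(b/\log b)$ digits in base $q$, changing their product by at most $e^{-b}$. Apply the algorithm to the digit sequences, padded with zeros to prevent wraparound.

This writes the truncated product as a combination of $O(b)$ products of an integer depending on $z$ and an integer depending on $z'$. These integers have absolute value $O(b^2)$. Expanding them in signed binary gives $O(b\log^2b)$ rectangles, of mass at most some $\Lambda=b^{O(1)}$ with $\Lambda\ge2$.

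To reduce the mass, let $r=\lceil\log_2\Lambda\rceil$. Write $f=f_0+2^{-r}f_1$, where $f_0$ consists of the first $r$ binary digits and $f_1\in[0,1]$, and split $h$ in the same way. Then
$$f(z)h(z')=f_0(z)h_0(z')+2^{-r}\big(f_1(z)h(z')+f_0(z)h_1(z')\big).$$
The first term is a combination of $r^2$ rectangles of mass at most one. Applying the preceding construction to the other two terms contributes mass at most two and error at most $e^{-b}$. ∎

### A.2 Proof of the Upper Bound (Theorem 1)

Ensembles can be mixed, so it suffices to treat one group. Constants in this proof depend only on $B$.

A *type* is a distribution $\nu$ supported on an interval of length at most $B$. Its *level* is $\ell(\nu)=\lfloor\min\operatorname{supp}\nu\rfloor$. For a pair $\nu,\nu'$ we abbreviate the levels to $\ell,\ell'$ and set
$$K(\nu,\nu')=2\,\mathbb E\,\sigma(U-U')-1,$$
where $U\sim\nu$ and $U'\sim\nu'$ are independent.

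We show that, for every large integer $b$, some mixture of $O(b^2\log^3b)$ scores on types has margin uniformly within $O(be^{-b})$ of $K$. The theorem follows by taking $b=\log(1/\varepsilon)+O(1)$ and composing the scores with $(x,y)\mapsto\nu_{x,y}$.

**1. Expanding the kernel.** Let $W=e^{B+1}$, and suppose $\ell-\ell'=D\ge0$. Put $w=e^{U-\ell}\in[1,W]$ and $w'=e^{U'-\ell}\in(0,We^{-D}]$. For any $a\ge We^{-D}$, a geometric series gives
$$\sigma(U'-U)=\frac{w'}{w+w'}=\sum_{t\ge0}\Big(\frac a{1+a}\Big)^{t+1}\Big(\frac{1+a}{w+a}\Big)^{t+1}\,\frac{w'}a\Big(1-\frac{w'}a\Big)^t.\tag{1}$$
Let $a_D=We^{-D}$ and $\lambda_D=a_D/(1+a_D)$, and define
$$F_{D,t}(\nu)=\mathbb E\Big[\Big(\frac{1+a_D}{e^{U-\ell}+a_D}\Big)^{t+1}\Big],\qquad G_t(\nu)=\mathbb E\Big[\frac{e^{U-\ell}}W\Big(1-\frac{e^{U-\ell}}W\Big)^t\Big].$$
Both integrands lie in $[0,1]$ and are $(t+1)$-Lipschitz in $U\in[\ell,\ell+B+1]$. Write
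$$(f\wedge_Dh)(\nu,\nu')=\mathbf 1[\ell-\ell'=D]f(\nu)h(\nu')-\mathbf 1[\ell'-\ell=D]f(\nu')h(\nu).$$
Set $\kappa_0=1$, and $\kappa_D=2$ for $D\ge1$. We have
$$K=1-2\mathbb E\sigma(U'-U)=\mathbb E\sigma(U-U')-\mathbb E\sigma(U'-U).$$
Apply (1) with $a=a_D$, using the first expression when $D\ge1$ and the second when $D=0$. With $M_\ell$ denoting the margin of the level function, this yields
$$K=M_\ell-\sum_{D\ge0}\kappa_D\sum_{t\ge0}\lambda_D^{t+1}\,F_{D,t}\wedge_DG_t.\tag{2}$$
Since $\lambda_D<1$ and $\lambda_D\le We^{-D}$, there is a constant $\vartheta<1$ such that, for all $D$,
$$\lambda_D\le\vartheta^{1+D},\qquad\sum_{t\ge0}(t+1)\lambda_D^{t+1}=a_D(1+a_D)=O(e^{-D}).\tag{3}$$

**2. Reserving ties.** Let $P=4b$. For $0\le D\le b$, choose a $P$-periodic coloring $\chi_D:\mathbb Z\to\{0,1,2\}$, requiring $\chi_D(I)\ne\chi_D(I+D)$ when $D\ge1$. This is possible because the corresponding graph on $\mathbb Z/P\mathbb Z$ has no loops and has maximum degree two. Define the *reserve scores*
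$$s_{D,c}(\nu)=\ell(\nu)+D\cdot\mathbf 1[\chi_D(\ell(\nu))=c],\qquad c\in\{0,1,2\}.$$
Give $s_{D,c}$ weight $\tau e^{-D}$, where $\tau\le1/10$ is fixed below. The total weight is $S\le5\tau$. Define $K'$ by
$$K=(1-S)K'+\tau\sum_{D,c}e^{-D}M_{s_{D,c}}.\tag{4}$$
Equivalently,
$$K'-K=\frac{S(K-M_\ell)+\tau H}{1-S},\qquad H=\sum_{D,c}e^{-D}(M_\ell-M_{s_{D,c}}).$$

Let $\omega_I(\nu)=e^{\ell(\nu)-I}\mathbf 1[\ell(\nu)\le I]$. We claim that
$$K'(\nu,\nu')=K(\nu,\nu')+\sum_{I\in\mathbb Z}\omega_I(\nu)\,\omega_I(\nu')\,E_I(\nu,\nu'),\tag{5}$$
where each $E_I$ is a combination of wedges of $[0,1]$-valued functions of mass $O(\tau)$, and $E_{I+P}$ is the translate of $E_I$.

To prove this, apply (1) with $a=W$ for every $D$. This gives
$$K-M_\ell=-\sum_I\sum_t\lambda_0^{t+1}\,(\mathbf 1[\ell=I]F_{0,t})\wedge h_{I,t},$$
where $0\le h_{I,t}\le2\omega_I$ because $w'/W\le e^{-D}$.

Next, $H$ depends only on levels and vanishes on equal levels. If $\ell-\ell'=D'\ge1$, only terms with $D\ge D'$ contribute, so $0\le H\le10e^{-D'}$. Hence $H=\sum_I\mathbf 1[\ell=I]\wedge h_I$ with $0\le h_I\le10\omega_I$. Since $\omega_I=1$ on level $I$, we can factor $\omega_I(\nu)\omega_I(\nu')$ out of all these wedges. This proves (5).

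Put $\rho=e^{-B-3}$. Fix $\tau$ so that every $E_I$ has mass at most $\rho^2$.

**3. The coarse ensemble.** Let $\delta>0$ be a constant, to be chosen in Step 4. Types of level zero are supported in $[0,B+1]$, so they have a finite $\delta$-net in Wasserstein-1 distance. Let $\mathcal T$ consist of all integer translates of this net. Round each type $\nu$ to some $\bar\nu\in\mathcal T$ of the same level within distance $\delta$. We approximate $K'$ on $\mathcal T$ with $O(b^2)$ scores.

Consider the disjoint windows $J_I=[I+B+1,I+B+2)$. The Gumbel density at $z\ge0$ is at least $e^{-z-1}$. Therefore $U+\Gamma$ has density at least $\rho\,\omega_I(\nu)$ on $J_I$. Its law is thus
$$\sum_I\rho\,\omega_I(\nu)\operatorname{Unif}(J_I)$$
plus a nonnegative, absolutely continuous remainder.

Construct a random weak order on $\mathcal T$ as follows.

- Each window $I$ draws a point $\xi_I\sim\operatorname{Unif}(J_I)$ and a random score with expected margin $E_I/\rho^2$. Such a score exists by the remark after Lemma 1.
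- Each type $\nu$ joins window $I$ with probability $\rho\,\omega_I(\nu)$, and then sets $Z_\nu=\xi_I$. If it joins no window, it draws $Z_\nu$ from its normalized remainder.
- Types are ordered by $Z_\nu$. Types that joined the same window are ordered by that window's score.

Make these draws independently for windows and levels in $\{0,\dots,P-1\}$, and extend them by translation through multiples of $P$.

Two distinct types with $|\ell-\ell'|\le2b$ make independent choices. If each drew its own uniform point on joining a window, their expected margin would be $K$. Our construction changes the law of their comparison only when both join the same window $I$. This has probability $\rho^2\omega_I(\nu)\omega_I(\nu')$, and it changes the conditional expected margin from $0$ to $E_I/\rho^2$. By (5), their expected margin is exactly $K'$. For identical types, both quantities are zero.

Let $\mathcal G$ be the event that $|Z_\nu-\ell(\nu)|\le b$ for all $\nu\in\mathcal T$. Each $Z_\nu$ has the law of $U+\Gamma$, and one period contains $O(b)$ types. Hence $\Pr(\mathcal G^c)=O(be^{-b})$.

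On $\mathcal G$, only finitely many types lie between any two, so the order is represented by an integer score. Its margin equals $M_\ell$ when $|\ell-\ell'|>2b$, and there $|K'-M_\ell|=O(e^{-2b})$ by (2) and (5). So the expected margin conditional on $\mathcal G$ is within $O(be^{-b})$ of $K'$ on all of $\mathcal T^2$.

The margins that occur on $\mathcal G$ are invariant under translating both types by $P$, and they are fixed outside $|\ell-\ell'|\le2b$. They therefore form a finite set in an affine space of dimension $O(b^2)$. By Carathéodory's theorem, the conditional expectation is a mixture of $O(b^2)$ of them. Extend these scores to all types through $\nu\mapsto\bar\nu$, and give them total weight $1-S$.

The reserve scores depend only on levels. By (4), the full mixture now has margin $K(\bar\nu,\bar\nu')+O(be^{-b})$.

**4. Correcting the rounding error.** It remains to add $R(\nu,\nu')=K(\nu,\nu')-K(\bar\nu,\bar\nu')$. Write $\bar F(\nu)=F(\bar\nu)$, and apply the identity
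$$F\wedge_DG-\bar F\wedge_D\bar G=(F-\bar F)\wedge_DG+\bar F\wedge_D(G-\bar G)$$
to each term of (2). By the Lipschitz bounds, each $(D,t)$ contributes two terms $f\wedge_Dh$ to $R$, with $|f|,|h|\le1$ and absolute coefficient at most $2\delta(t+1)\lambda_D^{t+1}$.

A given pair of types is affected by only one value of $D$. By (3), we incur uniform error $O(e^{-b})$ if we keep only $D\le b$ and, for each such $D$, the first $O(b/(1+D))$ values of $t$. Apply Lemma 2 to the remaining terms. We obtain
$$R=\sum_{D=0}^b\sum_j\gamma_{D,j}\,\mathbf 1_{A_{D,j}}\wedge_D\mathbf 1_{A'_{D,j}}+O(e^{-b}),\qquad\sum_j|\gamma_{D,j}|\le C\delta e^{-D},\tag{6}$$
where $C$ does not depend on $\delta$. Choose $\delta=\tau/C$. The number of terms in (6) is
$$\sum_{D=0}^bO\Big(\frac b{1+D}\Big)\cdot O(b\log^2b)=O(b^2\log^3b).$$

Consider one term $\gamma\,\mathbf 1_A\wedge_D\mathbf 1_{A'}$. For each color $c$, put
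$$A_c=\{\nu\in A:\chi_D(\ell(\nu)-D)=c\},\qquad A'_c=\{\nu\in A':\chi_D(\ell(\nu))=c\}.$$
The score $s_{D,c}$ equals $\ell$ on $A_c$ and $\ell+D$ on $A'_c$. So $\nu\in A_c$ ties with $\nu'\in A'_c$ exactly when $\ell-\ell'=D$, in which case the two color conditions coincide. It follows that
$$\sum_c\mathbf 1[s_{D,c}(\nu)=s_{D,c}(\nu')]\,(\mathbf 1_{A_c}\wedge\mathbf 1_{A'_c})(\nu,\nu')=(\mathbf 1_A\wedge_D\mathbf 1_{A'})(\nu,\nu').$$

For each $c$, remove weight $|\gamma|$ from $s_{D,c}$. Split it equally between the two scores that Lemma 1 produces from $s_{D,c},A_c,A'_c$, swapping the sets if $\gamma<0$. This adds exactly the desired term to the margin.

By (6), the total weight removed from $s_{D,c}$ over all terms is at most $\tau e^{-D}$, so all weights stay nonnegative. Each term uses six new scores. The final mixture has $O(b^2\log^3b)$ scores and margin $K+O(be^{-b})$. ∎

### A.3 Proof for Linear Rewards (Theorem 2)

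Constants here depend on $B$ and $d$, and we may assume $B\ge1$. The target margin on $[-1,1]^d$ is $K(z,z')=\mathbb E\tanh(\theta\cdot(z-z')/2)$.

Given $\theta$, each variable $\theta\cdot z+\Gamma$ has density at least $\rho=e^{-2B-2}$ on $[B,B+1)$. On a finite grid of mesh $\delta$, draw $\theta$ and run the window construction from Step 3 with this single window. Break ties in the window using an independent annotator. The expected margin is $(1+\rho^2)K$. Hence $K$ is represented exactly on the grid by $O_\delta(1)$ scores together with the constant score. The constant score has weight $S=\rho^2/(1+\rho^2)$, which does not depend on $\delta$.

The kernel $K$ is bounded and holomorphic when all coordinates have imaginary part less than $1/B$ in absolute value. Substitute $(u+u^{-1})/2$ for each coordinate and apply Cauchy's estimates [1]. This gives a tensor Chebyshev expansion
$$K(z,z')=\sum_{i,j\in\mathbb N^d}c_{ij}T_i(z)T_j(z'),\qquad|c_{ij}|=O(\vartheta^{|i|+|j|}),\quad\vartheta<1.$$
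By antisymmetry, $K=\sum_iT_i\wedge G_i$ with $G_i=\frac12\sum_jc_{ij}T_j$. Each $T_i$ is bounded by one and is $|i|^2$-Lipschitz in the maximum norm. Thus $G_i$ has supremum norm and Lipschitz constant $O(\vartheta^{|i|})$.

As in Step 4, the error from rounding to the grid has two wedges of $[-1,1]$-valued functions for each $i$, with coefficients $O(\delta(1+|i|^2)\vartheta^{|i|})$. Keeping $O(b^d)$ indices leaves error $O(e^{-b})$. Lemma 2 converts these terms into $O(b^{d+1}\log^2b)$ wedges of indicators, of mass $O(\delta)$. Choose $\delta$ to make this mass at most $S$, and implement the wedges by applying Lemma 1 to the constant score. Taking $b=\log(1/\varepsilon)+O(1)$ completes the proof. ∎

### A.4 Proof of the Matching Lower Bound (Theorem 3)

**1. The population.** Constants depend only on $B$. Fix $n\ge3$, put $\beta=\min\{1,B\}$, and let $w_i=1+\beta i/n$ for $0\le i\le n$. The Cauchy matrix with entries $1/(w_i+w_j)$ has an inverse with entries [14]
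$$\frac{\prod_l(w_i+w_l)(w_j+w_l)}{(w_i+w_j)\prod_{l\ne i}(w_i-w_l)\prod_{l\ne j}(w_j-w_l)}.$$
These are at most $e^{O(n)}$ in absolute value, because
$$\prod_{l\ne i}|w_i-w_l|=(\beta/n)^n\,i!\,(n-i)!\ge(\beta/2e)^n.$$
So the matrix $C_{ij}=w_i/(w_i+w_j)$ has least singular value at least some $\lambda=e^{-O(n)}$.

Restricting the bilinear form $C$ to zero-sum vectors deletes one row and one column in a suitable orthonormal basis. By interlacing, at least $n-1$ singular values remain at least $\lambda$. Hence there are zero-sum vectors $u_i,v_i$, for $1\le i\le n-1$, of Euclidean norm at most one, with $u_i^\top Cv_j=\lambda\mathbf 1[i=j]$.

Let $Q=2^n$, $\delta=1/(n^2Q)$ and $\Omega=\{0,\dots,Q-1\}^{g\times(n-1)}$. The responses are a left and a right copy of $\Omega$, and the $g$ groups have equal weight. All utility distributions are supported on $\{\log w_0,\dots,\log w_n\}\subseteq[0,B]$.

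Let $\mu$ be the uniform probability vector. In group $t$, the left response $a$ and the right response $c$ have distributions
$$\mu+\delta\sum_ia_{t,i}u_i\qquad\text{and}\qquad\mu+\delta\sum_ic_{t,i}v_i.$$
These are probability vectors, since $\delta(n-1)Q\le1/(n+1)$. For some functions $f,h$, we then have
$$p^\star(a,c)=\gamma\langle a,c\rangle+f(a)+h(c),\qquad\gamma=\lambda\delta^2/g.\tag{7}$$

We have $\gamma Q\ge e^{-O(n)}/g$ and $g^2\varepsilon\le\varepsilon^{1/3}$. For small $\varepsilon_B$, we can therefore choose $n\ge3$ with $n=\Omega(\log(1/\varepsilon))$ and $\sqrt\varepsilon\le\gamma Q/(16\pi)$.

Suppose a $k$-ensemble is $\varepsilon$-pairwise calibrated. Its mean squared error on uniform left–right pairs is at most $4\varepsilon$. Thus
$$\Psi:=\mathbb E_{a,c}\exp\Big(2\pi\mathrm i\,\frac{p^\star(a,c)-\hat p(a,c)}{\gamma Q}\Big)$$
satisfies
$$|\Psi-1|\le\frac{4\pi\sqrt\varepsilon}{\gamma Q}\le\frac14.\tag{8}$$

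**2. Few rectangles determine most votes.** Fix one member of the ensemble. We recursively partition $\Omega\times\Omega$ into rectangles on which its vote is constant.

Given $A\times A'$ with $|A|>1$, choose a reward threshold that bisects $A$. This is possible because $|A|$ is always a power of two. The threshold splits the rectangle into four. The vote is constant on the two pieces whose sides lie on opposite sides of the threshold, and these have exactly half the area. Recurse on the other two. If $|A|=1$, finish by splitting $A'$ in two.

At most $2^t$ rectangles are finished at depth $t\ge1$. A uniform pair has depth greater than $t$ with probability at most $2^{-t}$, so its expected depth is at most two.

Intersect the partitions of all $k$ members. By Markov's inequality, cells whose $k$ depths sum to at most $8k$ cover at least $3/4$ of the pairs. There are at most $\binom{8k}k2^{8k}\le2^{16k}$ such cells. Each is a rectangle on which $\hat p$ is constant.

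**3. Each rectangle contributes little.** The matrix with entries $\exp(2\pi\mathrm i\langle a,c\rangle/Q)$ has operator norm $|\Omega|^{1/2}$. By (7), a rectangle $A\times A'$ on which $\hat p$ is constant contributes to $\Psi$ an amount of absolute value at most
$$\frac{|\Omega|^{1/2}\sqrt{|A||A'|}}{|\Omega|^2}\le|\Omega|^{-1/2}.$$
Here $f$ and $h$ only multiply rows and columns by complex numbers of modulus one. Together with (8), this gives
$$\tfrac34\le|\Psi|\le\tfrac14+2^{16k}\,2^{-gn(n-1)/2}.$$
Hence $k=\Omega(gn^2)=\Omega(g\log^2(1/\varepsilon))$. ∎

### A.5 Proof for Bounded Scales (Theorem 4)

We specify each response by its weight, the exponential of its reward. For $0\le i<n$, block $i$ consists of $2^n$ responses with weights
$$1+\frac in+\frac j{2n\,2^n},\qquad0\le j<2^n.$$
Add $2n$ reference responses with weights $v=1+t/(2n)$, for $0\le t<2n$. There are $m=n2^n+2n$ responses, all with rewards in $[0,\log2]$.

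A *selection* $w=(w_0,\dots,w_{n-1})$ picks one response from each block. Define
$$\Phi_w(v)=\sum_i\frac{w_i}{w_i+v},\qquad P_w(v)=\prod_i(v+w_i).$$
Suppose selections $w$ and $\tilde w$ differ in block $i$. Then
$$\Phi_w(v)-\Phi_{\tilde w}(v)=\frac{vN(v)}{P_w(v)P_{\tilde w}(v)},\qquad N=P_{\tilde w}'P_w-P_w'P_{\tilde w}.$$
Weights in blocks $i\ne l$ differ by at least $|i-l|/(2n)$. Therefore
$$|N(-w_i)|=\prod_{l\ne i}|w_l-w_i|\cdot\prod_l|\tilde w_l-w_i|\ge e^{-O(n)}.$$

The polynomial $N$ has degree less than $2n$. The Lagrange basis polynomials for the equally spaced reference weights have absolute value at most $e^{O(n)}$ on $[-2,-1]$. So $|N(v)|\ge e^{-O(n)}$ at some reference weight $v$. Since $P_w(v)P_{\tilde w}(v)\le4^{2n}$, we obtain $|\Phi_w(v)-\Phi_{\tilde w}(v)|\ge e^{-Cn}$ for an absolute constant $C$.

Under uniform $\pi_0$, calibration implies error at most $m\sqrt\varepsilon$ on every pair. Choose $n=\Theta(\log(1/\varepsilon))$ with $2nm\sqrt\varepsilon<e^{-Cn}$. Then the $2^{n^2}$ selections give distinct vectors $\big(\sum_i\hat p(w_i,v)\big)_v$.

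Such a vector is determined by how many selected responses receive each value of each score. Hence $(n+1)^{kL}\ge2^{n^2}$, which gives the bound. ∎

### A.6 Proof of the Structural Bounds (Proposition 1)

Suppose that, for each $y'$, the function $y\mapsto\hat p(y,y')$ takes at most $V$ values on $y\ne y'$. We claim that $V\ge1/(96\sqrt\varepsilon)$. This is immediate if $V>m/4$, so assume $V\le m/4$.

Since $\sigma'\ge1/6$ on $[-1,1]$, the targets $p^\star(y,y')$ for fixed $y'$ are at least $1/(6m)$ apart. At most $m/4+V\le m/2$ of them lie within $1/(48V)$ of a predicted value. Thus at least $m/2-1\ge m/4$ have larger error. It follows that $\varepsilon\ge\frac14(48V)^{-2}$, proving the claim.

We may always take $V=2^k$, and with equal weights we may take $V=k+1$. In the third case, each member's vote against $y'$ changes at most once within each interval and once at each boundary, so we may take $V=2kR$. ∎
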